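# A Kolmogorov-Arnold representation that adapts to sparsity, anisotropy and intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov-Arnold representation stores a multivariate function in a univariate outer function. Its value for approximation depends on how smooth the outer function is. We construct one fixed representation in which the outer function is almost $\alpha$-smooth whenever the represented function is Hölder continuous and can be approximated at rate $n^{-\alpha}$ by $n$ polynomials on freely chosen boxes. This includes approximation by tree ensembles, adaptive splines and sparse grids. The resulting exponents are optimal for Sobolev classes, anisotropic and mixed smoothness, and functions on unknown low-dimensional sets. In the last three cases the two classical layers are enough. In general, a third layer of fixed Lipschitz functions is sufficient and cannot be dropped. We also characterize the attainable smoothness for every compact function class in terms of table lookups, and derive a version built from continuous functions only.

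**Keywords:** Kolmogorov-Arnold representation theorem; nonlinear approximation; curse of dimensionality; hashing.

## 1 Introduction

Which functions have a smooth outer function in the Kolmogorov-Arnold (KA) representation? Kolmogorov [11] proved that there are continuous functions $\psi_{pq}$ such that every continuous $f:[0,1]^d\to\mathbb R$ equals
$$f(\mathbf x)=\sum_{q=0}^{2d}g_q\Big(\sum_{p=1}^d\psi_{pq}(x_p)\Big)\tag{1.1}$$
with continuous $g_q$. If the $g_q$ are $\gamma$-smooth, replacing them by splines with $n$ knots gives the error $n^{-\gamma}$ in any dimension. Recent approximation bounds are built on assumptions of this kind [13, 15, 16]. The lack of such smoothness is also an old objection to the use of (1.1) for neural networks [10].

Schmidt-Hieber showed that smoothness can be transferred from $f$ to the outer function if the interior function may jump.

**Theorem 1** (Theorem 2 in [20]). *Let $d\ge2$. There is a monotone function $\phi$ such that every $f$ with Hölder exponent $\beta\le1$ can be written as $f(\mathbf x)=g(3\sum_{p=1}^d3^{-p}\phi(x_p))$, where $g$ has Hölder exponent $\beta\log2/(d\log3)$ on the Cantor set.*

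This recovers the approximation rate $n^{-\beta/d}$. Higher order and anisotropic smoothness are left open in [20]. There is a more general question behind this. Functions of many variables can be approximated quickly if some directions matter less than others, if high order interactions are weak, if the irregularities are localized, or if the inputs lie on a small set. Approximation methods exploit this by choosing a partition that fits the function. In a KA representation, however, the interior functions are fixed in advance.

We show that this choice of a partition is not needed. There is a single representation
$$f(\mathbf x)=\sum_{i=1}^Ih_i\Big(\sum_{q=1}^Qg\Big(\sum_{p=1}^d\psi_{ipq}(x_p)\Big)\Big),\tag{1.2}$$
with fixed bounded $\psi_{ipq}$ and fixed Lipschitz functions $h_i$, that turns adaptive approximation rates into ordinary Hölder smoothness. If $f$ is Hölder continuous and sums of $n$ polynomials on boxes approximate it at rate $n^{-\alpha}$, then $g$ is $(\alpha-\kappa)$-smooth. The loss $\kappa>0$ is as small as we wish. The following cases are included.

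| Represented function | Exponent $\alpha$ | Layers |
|---|---|---|
| smoothness $\beta_p$ in the variable $x_p$ | $(\sum_p1/\beta_p)^{-1}$ | two |
| bounded mixed derivatives of order $s$ | $s$ | two |
| smoothness $\beta$, on any set of box dimension $d^*$ | $\beta/d^*$ | two |
| Sobolev ball $W^{s,p}$ with $s>d/p$ | $s/d$ | three |

Two layers means that the $h_i$ are omitted. None of the exponents can be improved. The second and the third do not depend on $d$, and the interior functions do not depend on the set. The third layer is necessary for Sobolev balls with $p<2$. Without it, there are classes with arbitrarily large $\alpha$ whose outer functions cannot have smoothness above one. In this sense, the additional layer is what makes the representation spatially adaptive.

Section 2 proves these results. As in Theorem 1, the interior functions there are discontinuous. Section 3 removes the discontinuity by using a more general fixed output map, and characterizes all classes that admit a representation with a given smoothness. The number of terms is independent of $f$ but very large, and we make no claim about $\kappa=0$. Section 4 discusses earlier work.

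## 2 Adaptive versions of the KA representation

Fix $d\ge2$, an integer $r\ge1$ and $\theta\in(0,1]$. Logarithms are to base two, polynomials have degree at most $r$ in each variable, and $C^\gamma$ is the Hölder space of order $\gamma>0$ on $\mathbb R$. An *interior function* is a bounded function of the form $\Phi(\mathbf x)=\sum_p\psi_p(x_p)$.

Write $x=\sum_{j\ge1}a_j^x2^{-j}$ for the binary expansion of $x\in[0,1]$, taking the terminating one if there are two. A *cell of shape* $\mathbf k=(k_1,\dots,k_d)$ is a subset of $[0,1]^d$ obtained by prescribing the first $k_p$ digits of $x_p$ for each $p$.

Let $\Sigma_n$ be the set of all sums of $n$ functions $P\mathbf 1_R$, where $P$ is a polynomial and $R$ is any product of intervals. The boxes $R$ may overlap. Define
$$\mathcal F(\alpha)=\Big\{f:\ \|f\|_\infty\le1,\ |f(\mathbf x)-f(\mathbf y)|\le|\mathbf x-\mathbf y|_\infty^\theta,\ \inf_{s\in\Sigma_n}\|f-s\|_\infty\le n^{-\alpha}\text{ for all }n\Big\}.$$
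For a nonempty set $E\subseteq[0,1]^d$, consider all shapes for which $E$ meets at most $n$ cells. Let $\Sigma_n(E)$ be the linear span of the functions $P\mathbf 1_R$, with $R$ any cell of such a shape. The class $\mathcal F_E(\alpha)$ is defined like $\mathcal F(\alpha)$, with $\Sigma_n(E)$ in place of $\Sigma_n$.

The first lemma replaces polynomials by digits. Once the cell is known, each term needs only a bounded number of further digits of $\mathbf x$.

**Lemma 1.** *There is a constant $C_0=C_0(d,r,\theta,\alpha)\ge1$ such that every $f$ in $\mathcal F(\alpha)$ or $\mathcal F_E(\alpha)$ is the sum of a series of terms $\pm C_02^{-w}\mathbf 1_S$, with positive integers $w$ and the following properties.*

*(i) At most $C_0w^{C_0}$ terms have exponent $w$.*

*(ii) The set $S$ is a union of cells of one shape $\mathbf k$, intersected with a set on which at most $rd$ specified digits equal one. The $k_p$ and the positions of these digits are at most $C_0w$.*

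*(iii) In the case of $\mathcal F(\alpha)$, the union has at most $C_02^{w/\alpha}$ cells. In the case of $\mathcal F_E(\alpha)$, the set $E$ meets at most $C_02^{w/\alpha}$ cells of shape $\mathbf k$.*

*Proof.* Let $\Pi_k$ be the orthogonal projection in $L^2[0,1]$ onto the piecewise polynomials on dyadic intervals of length $2^{-k}$, and let $\Pi_{-1}=0$. These projections are local and uniformly bounded in the supremum norm. Set $D_{\mathbf k}=\bigotimes_p(\Pi_{k_p}-\Pi_{k_p-1})$.

For $m\ge1$, put $n_m=\lceil2^{m/\alpha}\rceil$ and $K_m=\lceil m/\theta\rceil$. Choose $s_m$ in $\Sigma_{n_m}$, respectively $\Sigma_{n_m}(E)$, with $\|f-s_m\|_\infty\le2^{1-m}$. Let $u_m=\Pi_{K_m}^{\otimes d}s_m$ and $u_0=0$. By Hölder continuity, $\|f-u_m\|_\infty\lesssim2^{-m}$. Therefore
$$f=\sum_{m\ge1}\ \sum_{\mathbf k\in\{0,\dots,K_m\}^d}f_{m,\mathbf k},\qquad f_{m,\mathbf k}=D_{\mathbf k}(u_m-u_{m-1}).$$
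The function $f_{m,\mathbf k}$ is a polynomial on each cell of shape $\mathbf k$ and is of size $O(2^{-m})$. We discard it if it vanishes identically. Note that $D_{\mathbf k}u_m$ is either zero or $D_{\mathbf k}s_m$.

For $k\ge1$, apply $\Pi_k-\Pi_{k-1}$ to a polynomial times the indicator of an interval. The result vanishes outside the at most two dyadic intervals of length $2^{1-k}$ that contain an endpoint in their interior. Hence $D_{\mathbf k}(P\mathbf 1_R)$ is nonzero on at most $4^d$ cells. In the case of $\mathcal F(\alpha)$, it follows that $f_{m,\mathbf k}$ is nonzero on at most $2\cdot4^dn_m$ cells.

If $R$ is a cell of shape $\mathbf k'$, then $D_{\mathbf k}(P\mathbf 1_R)=0$ unless $\mathbf k\le\mathbf k'$ componentwise. In the case of $\mathcal F_E(\alpha)$, it follows that $E$ meets at most $n_m$ cells of shape $\mathbf k$ whenever $f_{m,\mathbf k}\ne0$.

On a cell $R$ of shape $\mathbf k$, use the local coordinates $\xi_p=\sum_{j\ge1}a^{x_p}_{k_p+j}2^{-j}$. By equivalence of norms on polynomials,
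$$f_{m,\mathbf k}=\sum_{\nu\in\{0,\dots,r\}^d}c_\nu(R)\,\xi^\nu,\qquad|c_\nu(R)|\le C_02^{-m}.$$
Write the positive and the negative part of $c_\nu(R)/(C_02^{-m})$ in binary form $\sum_{i\ge1}\epsilon_i(R)2^{-i}$ and multiply out. This gives an absolutely convergent series with terms
$$\pm C_02^{-w}\,\epsilon_i(R)\times(\text{a product of }|\nu|\text{ digits of }\mathbf x),\qquad w=m+i+j_1+\dots+j_{|\nu|},$$
where $R$ is the cell containing $\mathbf x$. A term is specified by a bounded number of indices, each of size $O(w)$. All three properties follow for $C_0$ large enough. ∎

Each term is supported on few cells, but their location depends on $f$. The second lemma stores sparse data without knowledge of its location. An *address of size $T$* is a map from a $d$-fold product set to $\{0,\dots,T-1\}$ of the form $A(\mathbf z)=\sum_pA_p(z_p)$, with nonnegative integer-valued $A_p$. A *table* is a function on $\{0,\dots,T-1\}$. The univariate part of the proof follows the expander method of [4].

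**Lemma 2.** *Let $B,M\ge1$ and $\Lambda\ge2\cdot4^M$ be integers, let $n\ge1$, and let $U$ be a set with at most $\Lambda^B$ elements. Set $Q=(2M(B+1))^d$. There are addresses $A_{\mathbf c,q}$ on $U^d$ of size $\lfloor n\Lambda^{3d}\rfloor$, indexed by $\mathbf c\in\{0,\dots,B\}^d$ and $q\le Q$, with the following property.*

*Every $v:U^d\to\mathbb R$ that is nonzero at no more than $n$ points is a sum $\sum_{\mathbf c}v_{\mathbf c}$ of functions with disjoint supports. Moreover, there are tables $t_{\mathbf c,q}$ with values in $v(U^d)\cup\{0\}$ such that, for every $\mathbf c$ and every $\mathbf z\in U^d$,*
$$t_{\mathbf c,q}\big(A_{\mathbf c,q}(\mathbf z)\big)=v_{\mathbf c}(\mathbf z)\quad\text{for all but at most }dQ/M\text{ indices }q.\tag{2.1}$$

*Proof.* We treat one variable in (A), split the support in (B), and combine the variables in (C).

*(A):* Let $Q_0=2M(B+1)$ and let $s$ be a positive integer. Choose independent, uniformly random maps $\chi_1,\dots,\chi_{Q_0}:U\to\{0,\dots,s\Lambda^2-1\}$. Call the pairs $(q,\chi_q(z))$ the slots of $z$, and let $\Gamma(V)$ be the set of all slots of elements of $V$.

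Suppose that $|V|=a\le2s$, and reveal the $Q_0a$ slots one at a time. Each repeats an earlier slot with conditional probability at most $2/\Lambda^2\le4^{-M}/\Lambda$. The probability of at least $(B+1)a$ repetitions is thus at most
$$2^{Q_0a}(4^{-M}/\Lambda)^{(B+1)a}=\Lambda^{-(B+1)a}.$$
There are at most $\Lambda^{Ba}$ sets of size $a$, and $\sum_{a\ge1}\Lambda^{-a}<1$. We can therefore fix the maps so that
$$|\Gamma(V)|>\Big(1-\frac1{2M}\Big)Q_0|V|\qquad\text{whenever }1\le|V|\le2s.\tag{2.2}$$

Now let $v$ be a function on $U$ with values in any set that has a distinguished element zero. Assume that its support $V$ has at most $s$ elements. If $V$ is empty, use zero tables. Otherwise, enlarge $V$ one element at a time, as long as some new element has more than $Q_0/M$ slots among those of the current set. After $|V|$ steps, we would have $2|V|$ elements with at most $(2-1/M)Q_0|V|$ slots, contradicting (2.2). The process thus stops at a set $V'$ with $|V'|<2s$.

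By (2.2) and Hall's marriage theorem, we can assign to each $z\in V'$ exactly $(1-1/M)Q_0$ of its slots, using no slot twice. Write $v(z)$ into the slots assigned to $z$, and zero into all unassigned slots. For every $z\in U$, at most $Q_0/M$ of its slots then contain a value other than $v(z)$. For $z\notin V'$, this follows from the stopping rule.

*(B):* Say that $S\subseteq U^d$ has type $\mathbf c$ if, for each $p$ and each $(z_1,\dots,z_{p-1})$, there are at most $\Lambda^{c_p}$ values $z_p$ such that $(z_1,\dots,z_p)$ begins an element of $S$. We claim that a set with at most $n$ elements can be partitioned into sets $S_{\mathbf c}$ of type $\mathbf c$, where $\mathbf c\in\{0,\dots,B\}^d$ and
$$\Lambda^{c_1+\dots+c_d}\le n\Lambda^d.\tag{2.3}$$
This is clear for $d=1$. For $d>1$, collect the initial segments $(z_1,\dots,z_{d-1})$ whose number of continuations lies in $(\Lambda^{c_d-1},\Lambda^{c_d}]$. There are at most $n\Lambda^{1-c_d}$ of them. Applying the induction hypothesis to each such collection proves the claim.

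Partition the support of $v$ in this way and put $v_{\mathbf c}=v\mathbf 1_{S_{\mathbf c}}$. If $\mathbf c$ violates (2.3), take the function, the addresses and the tables to be zero.

*(C):* Fix $\mathbf c$ satisfying (2.3). In coordinate $p$, use the maps $\chi_{p,q_p}$ from (A) with $s=\Lambda^{c_p}$. Identify $q$ with $(q_1,\dots,q_d)$. The tuple $(\chi_{p,q_p}(z_p))_p$ ranges over a product set with at most $n\Lambda^{3d}$ elements. Its mixed radix encoding is the address $A_{\mathbf c,q}(\mathbf z)$.

We construct the tables by induction on $d$. For each $z_1$, take the family of tables for $v_{\mathbf c}(z_1,\cdot)$, choosing zero tables if this function vanishes. This family is a function of $z_1$ whose support has at most $\Lambda^{c_1}$ elements. Store it using (A). The correct family is retrieved for all but a fraction $1/M$ of the $q_1$. It gives the correct value for all but a fraction $(d-1)/M$ of the $(q_2,\dots,q_d)$. This proves (2.1). ∎

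The third lemma places infinitely many addresses in one interior function. The idea of separating the values by Cantor-type gaps is taken from [20]. We fix an infinitely differentiable function $\rho$ that equals one on $[0,1]$ and vanishes outside $[-1/2,3/2]$.

**Lemma 3.** *Let $A_1,A_2,\dots$ be addresses on $[0,1]^d$ of sizes $T_1,T_2,\dots$, and put $\tau_\ell=\prod_{j\le\ell}(2T_j)^{-1}$. Then $\Phi=\sum_\ell2\tau_\ell A_\ell$ is an interior function with values in $[0,1]$. For $\gamma>0$ and real tables $t_\ell$, there is a function $g$ with*
$$g\circ\Phi=\sum_\ell t_\ell\circ A_\ell,\qquad\|g\|_{C^\gamma}\le C_\gamma\sum_\ell\|t_\ell\|_\infty\tau_\ell^{-\gamma},$$
*provided that the last sum is finite.*

*Proof.* Since $2\tau_j(T_j-1)\le\tau_{j-1}-\tau_j$, the terms of $\Phi$ with $j>\ell$ add up to at most $\tau_\ell$, where $\tau_0=1$. The terms with $j<\ell$ are multiples of $2T_\ell\tau_\ell$. Thus $\Phi(\mathbf x)/\tau_\ell\in[2i,2i+1]$ for an integer $i\equiv A_\ell(\mathbf x)\pmod{T_\ell}$. Define
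$$g(y)=\sum_\ell\sum_{i\in\mathbb Z}t_\ell(i\bmod T_\ell)\,\rho(y/\tau_\ell-2i).$$
For fixed $\ell$, the supports of the bumps have disjoint interiors. This gives the identity, and the norm bound follows by scaling. ∎

We can now prove the main result.

**Theorem 2.** *Fix $d,r,\theta$ and $0<\kappa<\bar\alpha$. There are integers $I,Q$, a constant $C$, interior functions $\Phi_{iq}$ and Lipschitz functions $h_i:\mathbb R\to\mathbb R$ such that the following holds for every $\alpha\in(\kappa,\bar\alpha]$.*

*(i) For every $f\in\mathcal F(\alpha)$, there is a function $g$ with $\|g\|_{C^{\alpha-\kappa}}\le C$ and*
$$f(\mathbf x)=\sum_{i=1}^Ih_i\Big(\sum_{q=1}^Qg\big(\Phi_{iq}(\mathbf x)\big)\Big)\qquad\text{for all }\mathbf x\in[0,1]^d.$$

*(ii) For every nonempty $E\subseteq[0,1]^d$ and every $f\in\mathcal F_E(\alpha)$, there is a function $g$ with $\|g\|_{C^{\alpha-\kappa}}\le C$ and*
$$f(\mathbf x)=\sum_{i=1}^I\sum_{q=1}^Qg\big(\Phi_{iq}(\mathbf x)\big)\qquad\text{for all }\mathbf x\in E.$$

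*Proof.* We start with two reductions. First, each interior function may have its own outer function. Indeed, we can shift the ranges apart and join the outer functions by smooth cutoffs.

Second, it is enough to obtain smoothness $\gamma$ for one given pair $0<\gamma<\alpha$, with $h_i(0)=0$. We then take the union of the representations for the finitely many pairs $\gamma=(j-1)\kappa/2$, $\alpha=j\kappa/2$ with $2\le j\le2\bar\alpha/\kappa$, and set the unused outer functions to zero.

Part (A) groups the terms of Lemma 1, and part (B) defines the interior functions. Statements (ii) and (i) are proved in (C) and (D).

*(A):* For small $\eta>0$, put $B=\lceil2C_0/\eta\rceil$ and $M=4d(B+1)^d$. Take $Q$ from Lemma 2, and set $K=2Q+1$ and $C_1=2(4d+rd+3)$. Because $\log K=O(\log(1/\eta))$, we can fix $\eta$ such that
$$10\eta\log K\le1,\qquad\gamma\,\frac{1/\alpha+C_1\eta}{1-\eta}<1-4\eta\log K.\tag{2.4}$$
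Starting from an integer $w_0\ge1/\eta$, define
$$b_\ell=\lceil\eta w_{\ell-1}\rceil,\qquad w_\ell=w_{\ell-1}+b_\ell,\qquad\Lambda_\ell=2^{b_\ell}.\tag{2.5}$$
Then $\eta w_\ell/2\le b_\ell\le2\eta w_{\ell-1}$. Choose $w_0$ so large that $\Lambda_\ell>\max(C_0w_\ell^{C_0+1},2\cdot4^M)$ for all $\ell\ge1$.

Divide $f$ by $C_02^{w_0}$; this factor can be restored in the last layer. After renaming $w+w_0$ as $w$, the terms of Lemma 1 are $\pm2^{-w}\mathbf 1_S$ with $w>w_0$, and the three properties remain valid. A term has *level* $\ell$ if $w_{\ell-1}<w\le w_\ell$. Fewer than $\Lambda_\ell$ terms have $w\le w_\ell$.

At level $\ell$, split the first $Bb_\ell\ge C_0w_\ell$ digits of each coordinate into $B$ consecutive blocks of length $b_\ell$. The *pattern* of a term is the set $J\subseteq\{1,\dots,d\}\times\{1,\dots,B\}$ of blocks that contain a digit defining its cells or one of its specified digits. Let $z_p(x_p)$ be the string of the first $Bb_\ell$ digits of $x_p$, with the blocks outside $J$ replaced by zeros. It belongs to a set $U$ of size $\Lambda_\ell^B$. We call $\mathbf z(\mathbf x)=(z_p(x_p))_p$ the key of $\mathbf x$.

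For a term with pattern $J$, the key determines the cell and the value of the term. Conversely, the cell determines all but at most $d+rd$ blocks of the key.

Add the functions $2^{-w}\mathbf 1_S$ over all terms with given level $\ell$, sign $\sigma$ and pattern $J$. The sum can be written as $v_{\ell,\sigma,J}(\mathbf z(\mathbf x))$, where we assign zero to keys that do not occur. Its values lie in
$$2^{-w_\ell}\cdot\{0,1,\dots,\Lambda_\ell^2-1\}.\tag{2.6}$$
Put $n_\ell=2^{w_\ell/\alpha}\Lambda_\ell^{d+rd+2}$. In case (i), the support of $v_{\ell,\sigma,J}$ has at most $n_\ell$ elements. In case (ii), either the sum is empty or $\mathbf z(E)$ has at most $n_\ell$ elements.

*(B):* Apply Lemma 2 with $n=n_\ell$ and $\Lambda=\Lambda_\ell$, and compose its addresses with the keys. This gives addresses $A_{\ell,J,\mathbf c,q}$ on $[0,1]^d$ that depend on neither $f$ nor $E$. Their size $T_\ell$ satisfies $\log(2T_\ell)\le(1/\alpha+C_1\eta)w_\ell$.

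Choose an integer $L$ with $(1+\eta)^{-L}\le\eta$, so that $w_{\ell-L}\le\eta w_\ell$ for $\ell>L$. An index $i$ consists of a sign $\sigma$, a pattern $J$, a type $\mathbf c$ and a residue class modulo $L$. Define $\Phi_{iq}$ by applying Lemma 3 to the addresses $A_{\ell,J,\mathbf c,q}$ with $\ell$ in this residue class. The scale belonging to level $\ell$ satisfies
$$\log(1/\tau_\ell)\le\frac{1/\alpha+C_1\eta}{1-\eta}\,w_\ell.$$
By (2.4), Lemma 3 yields outer functions with uniformly bounded $C^\gamma$-norm whenever the tables obey
$$\|t_\ell\|_\infty\lesssim2^{-(1-4\eta\log K)w_\ell}.\tag{2.7}$$

*(C):* Fix $\ell,\sigma,J$ for which the sum in (A) is not empty. Let $v$ be any function supported on $\mathbf z(E)$, with tables given by Lemma 2. By (2.1),
$$\Big|v(\mathbf z)-\frac1Q\sum_{\mathbf c,q}t_{\mathbf c,q}\big(A_{\mathbf c,q}(\mathbf z)\big)\Big|\le(B+1)^d\,\frac{2d}M\,\|v\|_\infty=\frac12\|v\|_\infty.$$
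Start with the restriction of $v_{\ell,\sigma,J}$ to $\mathbf z(E)$. Restrict the error to $\mathbf z(E)$, apply the same step to it, and continue. The addresses never change, so the resulting tables can be added.

In the limit, we obtain tables whose sum over $\mathbf c$ and $q$ reproduces $v_{\ell,\sigma,J}$ exactly on $\mathbf z(E)$. They are bounded by $2\Lambda_\ell^22^{-w_\ell}$, which implies (2.7). Multiplying them by $\sigma$ and applying Lemma 3 proves (ii).

*(D):* For (i), we need the correct value at every key, including all keys outside the support. We obtain it by a majority vote on each binary digit.

Fix $i$. For each level $\ell$ in its residue class, take the tables that Lemma 2 provides for the part of $v_{\ell,\sigma,J}$ of type $\mathbf c$. Put $\mu_\ell=\lfloor w_\ell/\log K\rfloor$. Using (2.6), recode every table entry by
$$\sum_{j=0}^{2b_\ell-1}\epsilon_j2^{j-w_\ell}\ \longmapsto\ \sum_{j=0}^{2b_\ell-1}\epsilon_jK^{j-\mu_\ell},\qquad\epsilon_j\in\{0,1\}.$$
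The new entries are at most $K^{2b_\ell+1}2^{-w_\ell}$, so (2.7) holds. Lemma 3 gives outer functions $g_{iq}$ with
$$\sum_{q=1}^Qg_{iq}\big(\Phi_{iq}(\mathbf x)\big)=\sum_{\ell,j}N_{\ell j}K^{j-\mu_\ell}.\tag{2.8}$$
Here $N_{\ell j}\in\{0,\dots,Q\}$ counts the tables whose entry at $\mathbf x$ has $\epsilon_j=1$.

By (2.4) and $\eta w_\ell\ge1$, we have for $\ell>L$ that
$$\mu_\ell-2b_\ell\ge\frac{w_\ell}{\log K}-5\eta w_\ell\ge\frac{w_\ell}{2\log K}\ge\mu_{\ell-L}.$$
The powers of $K$ in (2.8) are therefore distinct. On the set of all numbers of this form, define
$$h_i\Big(\sum_{\ell,j}N_{\ell j}K^{j-\mu_\ell}\Big)=\sigma\sum_{\ell,j}\mathbf 1(N_{\ell j}>Q/2)\,2^{j-w_\ell}.$$

Suppose that two such expansions first differ at the power $K^{-a}$. Their values then differ by at least $K^{-a}(1-Q/(K-1))=K^{-a}/2$. Since $2^{j-w_\ell}\le K^{j-\mu_\ell}$, their images differ by at most $2K^{-a}$. Hence $h_i$ is well defined, has Lipschitz constant at most four, and satisfies $h_i(0)=0$. Extend it to a Lipschitz function on $\mathbb R$. It does not depend on $f$.

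Since $d/M<1/2$, property (2.1) shows that every vote returns the correct digit. Applying $h_i$ to (2.8) and summing over $i$ thus gives $f(\mathbf x)$. ∎

The third layer is used for error correction. In (C), wrong values outside $E$ do no harm, and linear averaging is enough. In (D), a table entry that describes a local feature of $f$ is also read at many unrelated points, and the vote removes it there.

The next statement verifies the table in the introduction. In each case, $r$ is taken sufficiently large and $\theta$ sufficiently small.

**Corollary 1.** *Up to a constant factor, the following inclusions hold.*

*(a) Bounded functions that are uniformly $\beta_p$-smooth in $x_p$ for each $p$ lie in $\mathcal F_{[0,1]^d}(\alpha)$ with $1/\alpha=\sum_p1/\beta_p$.*

*(b) For an integer $s\ge1$, functions with continuous derivatives $|\partial^\nu f|\le1$, $\nu\in\{0,\dots,s\}^d$, lie in $\mathcal F_{[0,1]^d}(\alpha)$ for every $\alpha<s$.*

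*(c) If $E$ has upper box dimension $d^*>0$, the Hölder ball of order $\beta>0$ lies in $\mathcal F_E(\alpha)$ for every $\alpha<\beta/d^*$.*

*(d) For $p\ge1$ and $s>d/p$, the unit ball of $W^{s,p}([0,1]^d)$ lies in $\mathcal F(s/d)$.*

*Proof.* In (a), the projection $\bigotimes_p\Pi_{k_p}$ has error $O(\sum_p2^{-k_p\beta_p})$. Take $k_p=\lfloor(\alpha/\beta_p)\log n\rfloor$.

In (b), we have $\|D_{\mathbf k}f\|_\infty\lesssim2^{-s\sum_pk_p}$. Keeping the shapes with $\sum_pk_p\le\log n$ gives the error $O(n^{-s}\log^{d-1}(2n))$.

In (c), the set $E$ meets $O(2^{k\beta/\alpha})$ dyadic cubes of side length $2^{-k}$. Taylor polynomials on the cubes of this size have error $O(2^{-k\beta})$.

Statement (d) follows from the Sobolev embedding and the theorem of Birman and Solomyak [3]. The latter gives uniform error $O(n^{-s/d})$ for piecewise polynomials on at most $n$ adaptively chosen cubes. ∎

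Constant factors can be absorbed in $g$ for two layers and in the $h_i$ for three layers. Since tensor product B-splines are finite sums of polynomials on boxes, Theorem 2 applies in the same way to the uniform spline approximation rates for mixed and anisotropic Besov classes in [23, 24].

For lower bounds, we allow any fixed Lipschitz operation on top of the outer function. A class $\mathcal F$ has a *stable representation of smoothness $\gamma$* if every $f\in\mathcal F$ can be written as
$$f(\mathbf x)=H\big(\mathbf x,g(\Phi_1(\mathbf x)),\dots,g(\Phi_Q(\mathbf x))\big),\qquad\|g\|_{C^\gamma}\le C.\tag{2.9}$$
Here the interior functions $\Phi_q$, the function $H$ and the constant $C$ do not depend on $f$, and $H(\mathbf x,\mathbf y)$ is Lipschitz in $\mathbf y$, uniformly in $\mathbf x$. Both parts of Theorem 2 have this form. Replacing $g$ in (2.9) by a spline with $n$ equidistant knots gives the uniform error $O(n^{-\gamma})$.

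**Lemma 4.** *Suppose that $\mathcal F$ has a stable representation of smoothness $\gamma$.*

*(i) The $\varepsilon$-entropy of $\mathcal F$ in the supremum norm is $O(\varepsilon^{-1/\gamma})$. In particular, $\gamma$ cannot exceed the exponents in the table.*

*(ii) Let $H$ be linear in $\mathbf y$. If $\mathcal F$ is the Sobolev ball in Corollary 1, then $\gamma\le s/d-1/p+1/2$. If $\mathcal F=\mathcal F(\alpha)$, then $\gamma\le\theta/d+1/2$ for every $\alpha$.*

*(iii) If $\mathcal F$ contains nonzero multiples of all coordinate functions, then $\min(\gamma,1)\le Q/d$.*

*Proof.* (i) On a bounded interval, a $C^\gamma$-ball has entropy $O(\varepsilon^{-1/\gamma})$ [12], and the map $g\mapsto f$ is Lipschitz. The classes in (a), (b) and (d) contain all signed sums of about $\varepsilon^{-1/\alpha}$ disjoint bumps of height $\varepsilon$, with $\alpha$ as in the table. For (b), use bumps depending on $x_1$ only. This forces $\gamma\le\alpha$. For (c), use bumps of radius of order $\varepsilon^{1/\beta}$ centered at a maximal separated subset of $E$, and restrict all functions to $E$.

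(ii) Consider a regular grid with $n=N^d$ points. For large $N$, both classes contain, for each grid point, a function that equals $cN^{-\vartheta}$ there and vanishes at the other grid points. For the Sobolev ball, take smooth bumps and $\vartheta=s-d/p$. For $\mathcal F(\alpha)$, take tensor product hat functions, which belong to $\Sigma_{2^d}$, and $\vartheta=\theta$.

Approximate all outer functions within $O(n^{-\gamma})$ from one spline space of dimension at most $n/2$. By linearity, the coordinate vectors of $\mathbb R^n$ then lie within Euclidean distance $O(n^{\vartheta/d+1/2-\gamma})$ of one subspace of dimension at most $n/2$. Their squared distances from such a subspace add up to at least $n/2$. Thus $\gamma\le\vartheta/d+1/2$.

(iii) Among the $N^d$ grid points, there are two whose vectors $(\Phi_q)_q$ have distance $O(N^{-d/Q})$. Some coordinate of these points differs by at least $1/N$. Hence $N^{-1}\lesssim N^{-d\min(\gamma,1)/Q}$ for all $N$. ∎

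By (iii), a single interior function never gives smoothness above $1/d$. By (ii), two layers with any number of terms never give smoothness above one on $\mathcal F(\alpha)$. Three layers give every smoothness below $\alpha$. By (i), further fixed Lipschitz layers do not raise the critical exponent for Sobolev balls.

## 3 Continuous interior functions and table lookups

Theorem 2 implies that $f(\mathbf x)$ can be recovered to any given accuracy by reading a bounded number of entries from a small table. This section shows that this property characterizes the representation (2.9), and that continuity can always be added.

A class $\mathcal F$ has *lookup order* $\alpha$ if there are constants $Q,C$ with the following property. For every integer $m\ge1$, there are addresses $A_1,\dots,A_Q$ of size $T\le C2^{m/\alpha}$ and an arbitrary function $G$, such that each $f\in\mathcal F$ has tables $t_1,\dots,t_Q$ with $m$-bit entries and
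$$\big|f(\mathbf x)-G\big(\mathbf x,t_1(A_1(\mathbf x)),\dots,t_Q(A_Q(\mathbf x))\big)\big|\le C2^{-m}\qquad\text{for all }\mathbf x.\tag{3.1}$$
Entries with $O(m)$ bits lead to the same notion, as they can be split over several tables.

**Theorem 3.** *Let $\mathcal F$ be a bounded and equicontinuous class on $[0,1]^d$, and let $\alpha>0$. The following statements are equivalent.*

*(i) The class has lookup order $\alpha'$ for every $0<\alpha'<\alpha$.*

*(ii) The class has a stable representation of smoothness $\gamma$ for every $0<\gamma<\alpha$.*

*(iii) Statement (ii) holds with continuous $H$ and continuous interior functions.*

*Proof.* Clearly (iii) implies (ii). Assume (ii), and put $N=\lceil2^{m/\gamma}\rceil$. If $\Phi_q=\sum_p\psi_{qp}$, then the address $\sum_p\lfloor N(\psi_{qp}-\inf\psi_{qp})\rfloor$ has size $O(N)$ and determines $\Phi_q$ up to $d/N$. Store the Taylor coefficients of $g$ of order below $\gamma$ at the corresponding points, with precision $2^{-m}$. Let $G$ evaluate the Taylor polynomials at the points $\Phi_q(\mathbf x)$ and apply $H$. This gives lookup order $\gamma$, and hence (i).

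It remains to deduce (iii) from (i). Given $\gamma<\alpha'<\alpha$, choose $\eta>0$ with
$$6\eta+\gamma(2\eta+1/\alpha')<1.\tag{3.2}$$
Use the levels (2.5), with $w_0$ fixed later. Choose $L$, independently of $w_0$, such that for all $\ell$
$$(1-6\eta)w_{\ell+L}\ge2w_\ell,\qquad\min(\gamma,1)\,b_{\ell+L}\ge2w_\ell.\tag{3.3}$$
At level $\ell$, take the scheme (3.1) with $m=w_\ell$. Splitting each entry into $\lceil2/\eta\rceil$ pieces, we may assume that the tables $t_{\ell q}$ have values in $\{0,\dots,\Lambda_\ell-1\}$. Denote the other ingredients by $T_\ell$, $G_\ell$ and $A_{\ell q}=\sum_pA_{\ell qp}$. Put
$$\tau_\ell=\frac1{\Lambda_\ell T_\ell},\qquad\lambda_\ell=2^{-w_{\ell-1}}\Lambda_\ell.$$

We build one interior and one outer function for each $q$, each $\mathbf e\in\{0,1\}^d$ and each residue class of levels modulo $L$. These indices are suppressed, and the outer functions are joined as before. The interior functions, the outer functions and $H$ are constructed in (A), (B) and (C).

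*(A):* Set $\psi_p^{(\ell)}=0$ for $\ell\le0$, and proceed by induction on $\ell$. Choose an integer $N_\ell$ so large that all functions $\psi_p^{(\ell-L)}$ vary by at most $1/\Lambda_\ell$ over distance $2/N_\ell$, and all $f\in\mathcal F$ vary by at most $2^{-w_\ell}$ over distance $1/N_\ell$. For $0\le j\le N_\ell$, let
$$I_{\ell j}=\{x\in[0,1]:|N_\ell x-j|\le2/3\}.$$
The intervals with $j\equiv e_p\pmod2$ are disjoint. On each of them, let $\psi_p^{(\ell)}$ be a constant in
$$\tau_\ell\big(A_{\ell qp}(j/N_\ell)+T_\ell\mathbb Z\big)$$
that lies within $1/\Lambda_\ell$ of $\psi_p^{(\ell-L)}(j/N_\ell)$. Interpolate linearly between these intervals and extend by constants at the ends.

Then $\|\psi_p^{(\ell)}-\psi_p^{(\ell-L)}\|_\infty\le2/\Lambda_\ell$. Along the residue class, $\Phi^{(\ell)}=\sum_p\psi_p^{(\ell)}$ thus converges to a continuous interior function $\Phi$, with $\|\Phi-\Phi^{(\ell)}\|_\infty\le4d/\Lambda_{\ell+L}$.

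*(B):* Given $f$, set $g^{(\ell)}=0$ for $\ell\le0$ and
$$g^{(\ell)}(y)=g^{(\ell-L)}(y)+\sum_{i\in\mathbb Z}c_i\,\rho(2y/\tau_\ell-2i).$$
Here $c_i\in[0,\lambda_\ell\Lambda_\ell)$ is chosen so that $g^{(\ell)}(i\tau_\ell)/\lambda_\ell$ is an integer congruent to $t_{\ell q}(i\bmod T_\ell)$ modulo $\Lambda_\ell$.

The increment is bounded by $\lambda_\ell\Lambda_\ell\le2^{-(1-6\eta)w_\ell}$, and its $C^\gamma$-norm is $O(2^{-(1-6\eta)w_\ell}\tau_\ell^{-\gamma})$. By (3.2), these norms are summable. The limit $g$ has $C^\gamma$-norm bounded independently of $f$ and $w_0$. By (3.3),
$$\big|g(\Phi(\mathbf x))-g^{(\ell)}(\Phi^{(\ell)}(\mathbf x))\big|\lesssim2^{-(1-6\eta)w_{\ell+L}}+\Lambda_{\ell+L}^{-\min(\gamma,1)}\lesssim2^{-2w_\ell}.$$
Fix $w_0$ so large that the left side is at most $\lambda_\ell/4$ for all $\ell$.

Suppose now that $\mathbf x\in\prod_pI_{\ell j_p}$ and $\mathbf j\equiv\mathbf e\pmod2$. Then $\Phi^{(\ell)}(\mathbf x)/\tau_\ell$ is an integer congruent to $A_{\ell q}(\mathbf j/N_\ell)$ modulo $T_\ell$. Consequently,
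$$\operatorname{dist}\Big(\frac{g(\Phi(\mathbf x))}{\lambda_\ell},\ t_{\ell q}\big(A_{\ell q}(\mathbf j/N_\ell)\big)+\Lambda_\ell\mathbb Z\Big)\le\frac14.\tag{3.4}$$

*(C):* Let $(\omega_{\ell\mathbf j})_{\mathbf j}$ be a continuous partition of unity, with $\omega_{\ell\mathbf j}$ supported in $\prod_pI_{\ell j_p}$. For an integer array $Y=(Y_{q,\mathbf e})$, define
$$F_\ell(\mathbf x,Y)=\sum_{\mathbf j}\omega_{\ell\mathbf j}(\mathbf x)\,G_\ell\Big(\mathbf j/N_\ell,\ \big(Y_{q,\,\mathbf j\bmod2}\bmod\Lambda_\ell\big)_q\Big),\qquad F_0=0.$$
For a real vector $\mathbf y$, take the coordinates belonging to the residue class of $\ell$, divide them by $\lambda_\ell$, and round them at random to obtain an array $Y_\ell$. A number with fractional part $u$ is rounded up with probability $\min(1,(2u-1/2)_+)$, and down otherwise. All roundings are independent. Writing $[t]_a$ for the truncation of $t$ to $[-a,a]$, set
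$$H(\mathbf x,\mathbf y)=\sum_{\ell\ge1}\mathbb E\,\big[F_\ell(\mathbf x,Y_\ell)-F_{\ell-1}(\mathbf x,Y_{\ell-1})\big]_{C'2^{-w_{\ell-1}}}.$$
The series converges uniformly and has continuous terms. The first term is Lipschitz in $\mathbf y$. For $\ell\ge2$, the Lipschitz constant of the $\ell$-th term is at most a constant times
$$2^{-w_{\ell-1}}\big(\lambda_\ell^{-1}+\lambda_{\ell-1}^{-1}\big)\le\Lambda_\ell^{-1}+\Lambda_{\ell-1}^{-1},$$
which is summable. Thus $H$ is continuous, and Lipschitz in $\mathbf y$ uniformly in $\mathbf x$.

Finally, let $\mathbf y$ consist of the values $g(\Phi(\mathbf x))$. By (3.4), every rounding that enters with a nonzero weight is deterministic and returns the correct table entry. Therefore $|F_\ell(\mathbf x,Y_\ell)-f(\mathbf x)|\le(C+1)2^{-w_\ell}$. For a sufficiently large $C'$, independent of $f$, no truncation is active, and the series telescopes to $f(\mathbf x)$. ∎

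**Corollary 2.** *For every $0<\gamma<\alpha$, the class $\mathcal F(\alpha)$ has a stable representation of smoothness $\gamma$ with continuous $H$ and continuous interior functions.*

*Proof.* Combine Theorem 2(i) with Theorem 3. ∎

The arguments of $H$ stay in a compact cube, so Kolmogorov's theorem can be applied to $H$. This yields a four-layer superposition of continuous univariate functions that represents all of $\mathcal F(\alpha)$. Only the function $g$ depends on $f$. It is $\gamma$-smooth, and the output depends on it in a Lipschitz manner. We do not obtain continuous interior functions for the particular forms in Theorem 2.

## 4 Related literature

The closest work is [20], which introduces the transfer of smoothness through a Cantor set. It uses one interior function and treats isotropic smoothness up to order one. Lemma 4(iii) shows that several interior functions are needed to get past the exponent $1/d$. In our construction, they read different blocks of digits and hash them into short addresses.

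Lai and Shen [13] define function classes through the regularity of the outer function and derive dimension-free rates for them. Related assumptions underlie the bounds in [15, 16]. Our results go in the other direction. They establish regularity of the outer function for standard classes, in a representation with more terms and different interior functions. Smooth components have also been obtained by giving up exactness [22]. For exact representation, Vitushkin and Henkin showed that finitely many fixed continuously differentiable interior functions are not enough, even for analytic functions [25].

Deep ReLU networks are known to adapt to mixed and anisotropic Besov smoothness [23, 24, 26] and to intrinsic dimension [18]. Those results construct a new network for each accuracy. Theorem 2 is an exact identity with a fixed number of units. The advantage of nonlinear over linear approximation is classical, and Lemma 4(ii) is the usual lower bound for Kolmogorov widths [19]. Theorem 2 shows that one fixed additional layer closes this gap, up to an arbitrarily small loss in the exponent.

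Several ingredients come from other areas. The operators $D_{\mathbf k}$ are projections onto tensor products of Alpert's multiwavelet spaces [1]. The observation that a smooth function has only weak interactions among many digits also appears in Dick's estimates for Walsh coefficients [7]. Storage with majority decoding on expanders is due to Buhrman, Miltersen, Radhakrishnan and Venkatesh [4]. Product and recursive constructions of expanders are used for hashing in [6, 21]. The splitting into types in Lemma 2 is what allows our addresses to be additive with almost no loss in size. The linear retrieval step is related to Bloomier filters [5] and to sparse recovery with expanders [2]. The alternating families of intervals in Theorem 3 follow Kolmogorov [11].

Finally, the multiresolution hash encoding of [17] passes a few entries of trainable hash tables through a small neural network, which has to resolve the collisions. Representation (1.2) has a similar structure. It shows that fixed hash functions and a fixed Lipschitz output layer can resolve all collisions exactly, while retaining almost the full adaptive approximation rate.
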